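# Correcting an amortized search space: optimal adaptive regret under transverse strong concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting a noisy black-box optimization to simulator-optimal designs makes it low-dimensional, but leaves a bias when the simulator is wrong. We determine, up to logarithmic factors, the cost of removing this bias for objectives that are $\nu$-smooth, possibly multimodal, along a $\rho$-dimensional search space, and smooth and strongly concave in the $m$ directions across it. The regularity constants and the horizon $T$ are known, and queries are allowed in a tube that contains the transverse maximizers in its interior.

Let $\Delta_k$ be the largest bias, over the search space, that remains when the first $k$ transverse directions are freed. Without knowing these biases, one algorithm has cumulative regret
$$\widetilde O\Big(\min_{0\le k\le m}\big\{T\Delta_k+(k+1)^{\frac{2\nu}{2\nu+\rho}}\,T^{\frac{\nu+\rho}{2\nu+\rho}}\big\}\Big),$$
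with constants independent of $m$. For Gaussian noise and a fixed choice of regularity constants, we prove a matching lower bound whenever this rate is below $T$, even for algorithms that are given bounds on the biases. In the same setting, adapting to the bias at the optimum alone has a polynomial price in $m$, which we also determine.

## 1 Introduction

An experimenter wants to find
$$x^\star\in\arg\max_{x\in\mathcal D}U(x),\qquad \mathcal D\subseteq\mathbb R^D,$$
from $T$ noisy trials, and has an imperfect simulator of the system. Fauvel et al. (2026) train a network to map simulator parameters to simulator-optimal designs, and run Bayesian optimization on its image $\mathcal M$. They call the method BOASS. Under Gaussian process and geometric assumptions, they bound its simple regret by
$$\Delta_{\mathcal M}+\widetilde O\big(T^{-\nu/(2\nu+\rho)}\big),\qquad \Delta_{\mathcal M}=U(x^\star)-\max_{\mathcal M}U, \tag{1}$$
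where $\rho$ is the dimension of $\mathcal M$ and $\nu$ is the kernel smoothness.

No amount of data reduces the first term. Searching all of $\mathcal D$ removes it, but replaces $\rho$ by $D$ in their exponent. The experimenter must therefore decide how far to trust the simulator before seeing the data that would settle the question.

We ask whether this decision can be made online at no loss. Smoothness alone does not help, because a narrow peak can hide anywhere off $\mathcal M$. The synthetic benchmark of Fauvel et al. suggests a more informative model. Their objective is multimodal along $\mathcal M$ and well conditioned across it: the simulator identifies the difficult directions, but may misplace the optimum in the others. We study this model with known regularity constants and horizon.

Our results are the following.

- **An adaptive bound.** One algorithm competes with every number $k$ of freed transverse directions, taken in a given order (Theorem 1 and Corollary 1). When the simulator is accurate along all of $\mathcal M$, it has the rate in (1), with no dependence on $D$. Otherwise it removes the bias, keeps the same power of $T$, and loses a factor of at most $\widetilde O(m^{2\nu/(2\nu+\rho)})$. It accepts scalar or preference feedback.
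- **A matching lower bound.** For Gaussian noise and fixed regularity constants, this rate is minimax up to logarithms for every sequence of bias bounds (Theorem 2).
- **The limit of free adaptation.** In that setting, it is not enough for the simulator to be right at the optimum. We determine the polynomial price of adapting to $\Delta_{\mathcal M}$ alone (Theorem 3). The price disappears if the whole objective is smooth and strongly concave (Proposition 1).

Section 2 reviews earlier work, Section 3 describes the method, and Section 4 states the results. Section 5 applies them to the benchmark, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Related Work

**Simulators and priors on the optimum.** Fauvel et al. (2026) also propose a soft variant of BOASS, built on $\pi$BO (Hvarfner et al., 2022), and support its robustness by experiments. Their bound (1) is Bayesian. Ours holds for each fixed objective and uses transverse concavity, so neither set of assumptions contains the other. For Matérn sample paths with $\nu>2$ on a cube, Iwazaki (2025) and Takeno and Iwazaki (2026) obtain high-probability regret $\widetilde O(\sqrt T)$ from the small size of near-optimal sets. Theorem 1 also adapts to that size.

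**Hints and model selection.** Adaptation in bandits often has a polynomial price (Lattimore, 2015; Locatelli and Carpentier, 2018; Hadiji, 2019; Zhu and Nowak, 2022). Foster et al. (2019) exploit the fact that testing a model can be cheaper than fitting it.

The closest result to ours is due to Cutkosky et al. (2022). For linear bandits on a ball with a hinted action, they obtain regret $\widetilde O(\sqrt T)$ if the hint is good and $\widetilde O(D\sqrt T)$ in any case. We use their idea of measuring a norm by repeating a few random perturbations. Related norm estimators appear in Maiti et al. (2026) and Ryabchenko et al. (2026). Here the hint is a continuum of designs, the objective is nonparametric and multimodal, and the algorithm adapts to every intermediate dimension. Theorem 3 shows that the direct analogue of their guarantee, in which the hinted set merely contains the optimum, fails in our model.

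**Concave and nonparametric bandits.** Smooth strongly concave bandits have minimax regret $\widetilde\Theta(D\sqrt T)$ (Agarwal et al., 2010; Shamir, 2013). Akhavan et al. (2024) combine convexity in an action with smoothness in a context that the learner does not choose.

Our proofs use several known tools: concentration of symmetric finite differences (Shamir, 2017), local polynomial methods (Wang et al., 2018; Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), and covers of near-optimal sets (Kleinberg et al., 2008). Our lower bound hides a reward in a region that is costly to locate. Rajaraman and Han (2026) use a related principle for convex bandits, with a different construction.

## 3 CASS method

We call the method CASS, for corrected amortized search space. Let $\mathcal Z=[0,1]^\rho$ with $\rho\ge1$, and let $\mathbb B=\{w\in\mathbb R^m:\|w\|\le2\}$. A known map $\Psi:\mathcal Z\times\mathbb B\to\mathcal D$ parametrizes a tube around the search space $\mathcal M=\Psi(\mathcal Z\times\{0\})$. Thus $z$ selects a simulator-optimal design and $w$ corrects it. Typically $m=D-\rho$.

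Write $g=U\circ\Psi$. Let $W_k$ be the span of the first $k$ coordinates of $\mathbb R^m$, with $W_0=\{0\}$, and let $P_k$ be the orthogonal projection onto it. Define
$$V_k(z)=\max_{w\in W_k\cap\mathbb B}g(z,w),\qquad V=V_m,\qquad U^\star=\max_zV(z).$$
BOASS optimizes $V_0$. We measure regret against the best design in the tube:
$$R_T=\sum_{t=1}^T\big(U^\star-g(z_t,w_t)\big).$$
The simple regret of the best evaluated design is at most $R_T/T$.

**Correction step.** At a fixed $z$, optimizing $k$ transverse coordinates to accuracy $\varepsilon$ takes about $k^2/\varepsilon^2$ rounds. Testing whether $K$ coordinates offer a further gain of order $\varepsilon$ takes only about $K/\varepsilon^2$ rounds. CASS starts from $k=0$ and enlarges $k$, up to a cap $K$, only when the test calls for it.

**Online optimization step.** CASS eliminates values of $z$ in phases, halving $\varepsilon$ each time. A phase corrects $n$ representative points. Its cap is essentially
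$$K=\varepsilon\sqrt{T/n},$$
the largest dimension that could be optimized at all $n$ points within the horizon. The tests then cost regret of about $nK/\varepsilon=\sqrt{nT}$. This is the regret of an $n$-armed bandit, which the restricted search already pays in the worst case. Appendix A gives the full algorithm.

## 4 Regret analysis under CASS

We make three assumptions, with known positive constants $\mu,L,\nu,H,\sigma$.

- **(A1)** For every $z$, the function $g(z,\cdot)$ is $C^2$ on $\mathbb B$, with $-LI\preceq\nabla_w^2g\preceq-\mu I$. For every $k$, its maximizer $w_k^\star(z)$ over $W_k\cap\mathbb B$ has norm at most $1$.
- **(A2)** For every $k$, $|V_k|\le H$. On every cube of side $h$ in $\mathcal Z$, $V_k$ is uniformly within $Hh^\nu$ of a polynomial of degree at most $\lfloor\nu\rfloor$.
- **(A3)** Querying two designs $x,x'$ each $n$ times yields an estimate of $U(x)-U(x')$. Given the past, its error exceeds $\sigma\sqrt{t/n}$ with probability at most $2e^{-t}$, for every $t>0$.

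Assumption (A2) makes each $V_k$ continuous. Given (A1), it holds with $H$ independent of $m$ if $g$ and its derivatives up to order $\max\{2,\lceil\nu\rceil\}$ are continuous and bounded in operator norm. This follows by implicit differentiation of $w_k^\star$.

Assumption (A3) holds for Gaussian noise. It also holds for probit comparisons between consecutive rounds: alternate the two designs, apply Hoeffding's inequality, and invert the link on the bounded range of possible differences.

Throughout, $\Lambda=4\log(2T)$. The letters $c,C$ denote positive constants that depend only on $\rho,\nu,H,\mu,L,\sigma$, and never on $m$, $D$ or $T$.

Two functions describe the difficulty of an objective. For $e>0$, let $\mathcal Z(e)=\{z:V(z)\ge U^\star-e\}$. Let $N$ be any nonincreasing function such that $N(e)$ cubes of side $e^{1/\nu}$ cover $\mathcal Z(e)$. With the constant $c_0$ of Appendix A, put
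$$d(e)=\min\{k:\ V-V_k\le c_0e\ \text{ on }\mathcal Z(e)\}.$$
This is the number of corrections needed at accuracy $e$. CASS knows neither $N$ nor $d$.

**Theorem 1.** *Under (A1)–(A3), CASS with horizon $T$ satisfies*
$$\mathbb E R_T\le C\Lambda^5\,\inf_{\varepsilon>0}\Big\{T\varepsilon+\sup_{e\ge\varepsilon}\frac{N(e)\,(1+d(e))^2}{e}\Big\}. \tag{2}$$

To compare with (1), define
$$\Delta_k=\max_z\big(V(z)-V_k(z)\big),\qquad \zeta_k=\Big(\frac{(k+1)^2}{T}\Big)^{\frac{\nu}{2\nu+\rho}}.$$

**Corollary 1.** *Under (A1)–(A3), CASS satisfies*
$$\frac{\mathbb ER_T}{T}\le C\Lambda^5\min_{0\le k\le m}\Big\{\underbrace{\Delta_k}_{\text{remaining bias}}+\underbrace{\zeta_k}_{\text{optimization error}}\Big\}. \tag{3}$$
*If $N$ can be taken constant, equal to $N_0$, then also*
$$\mathbb ER_T\le C\Lambda^5\min_k\big\{T\Delta_k+(k+1)\sqrt{N_0T}\big\}.$$

Both results are proved in Appendix B. The term $k=0$ in (3) has the form of (1), and the term $k=m$ has no bias. If $\Delta_k\le(k+1)^{-\alpha}$ for an unknown $\alpha>0$, then (3) is $\widetilde O(T^{-\nu/(2\nu+\rho+2\nu/\alpha)})$ for every $m$.

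The bound (2) also discounts simulator errors far from the optimum. If $d(e)=0$ below a fixed accuracy, the regret is $\widetilde O(T\zeta_0+m^2)$.

For the lower bounds, the *standard setting* means (A1)–(A2) with $\mu=1/2$, $L=2$, $H=1$, and observations of $g$ with independent $\mathcal N(0,1)$ noise.

**Theorem 2.** *In the standard setting, fix $T$ and $b_0\ge\dots\ge b_m=0$. For every algorithm, which may depend on these numbers, there is an objective with $\Delta_k\le b_k$ for all $k$ and*
$$\frac{\mathbb ER_T}{T}\ge c\,\min\Big\{1,\ \min_{0\le k\le m}(b_k+\zeta_k)\Big\}.$$

The proof is in Appendix C. Since regret per round is bounded, CASS is minimax up to logarithms on all these classes at once.

The bias in (1) is $\Delta_{\mathcal M}=U^\star-\max V_0$ when the tube contains $x^\star$. It satisfies $\Delta_{\mathcal M}\le\Delta_0$. The next result shows that it cannot replace $\Delta_0$ in (3).

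**Theorem 3.** *Let $m\ge1$ and $B\ge T\zeta_0$, and put $\varepsilon_B=(m^2/B)^{\nu/(\nu+\rho)}$.*

1. *Under (A1)–(A3), an algorithm given $B$ and $T$ satisfies $\mathbb ER_T\le C\Lambda^5\big(B+T\min\{\Delta_{\mathcal M},\varepsilon_B\}\big)$.*
2. *In the standard setting, suppose an algorithm has $\mathbb ER_T\le B$ whenever $\Delta_{\mathcal M}=0$. Then $\mathbb ER_T\ge cT\min\{1,\varepsilon_B\}$ for some objective.*

The proofs are in Appendices C and D. Take $B$ of order $T\zeta_0$, the rate of the restricted search. Until regret becomes linear, the worst-case dimension factor then rises from $m^{2\nu/(2\nu+\rho)}$ to $m^{2\nu/(\nu+\rho)}$. The reason is that many nearly optimal values of $z$ may each need a full correction before they can be ruled out.

For a concave objective this obstruction vanishes. The following result extends the hint guarantee of Cutkosky et al. (2022) to nonlinear objectives, with an entire algorithm in place of the hint.

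**Proposition 1.** *Let $U$ be $C^2$ on the ball of radius $2$ in $\mathbb R^D$, with $-LI\preceq\nabla^2U\preceq-\mu I$ and a maximizer in the unit ball. Let the noise be Gaussian with known variance. Let $\mathcal A$ be any algorithm that queries in the unit ball, on any search space. There is an algorithm that uses $\mathcal A$ as a black box and satisfies*
$$\mathbb ER_T\le\min\Big\{(1+C/\Lambda)\,\mathbb ER_T(\mathcal A)+C\sqrt T,\ \ C\Lambda^3D\sqrt T\Big\}.$$

The proof is in Appendix D.

## 5 Example: the embedded Branin function

Up to a change of coordinates and sign, the benchmark of Fauvel et al. (2026) is
$$g(z,w)=-\widetilde B(z)-\|w-\delta v\|^2,$$
where $\widetilde B$ is the rescaled Branin function, $0\le\delta\le1$, and $v$ is a unit vector in $\mathbb R^{D-2}$. We allow queries on all of $\mathbb B$ and take $v$ to be unknown.

The assumptions hold with $\rho=\nu=2$. We have $\Delta_0=\delta^2$, and $N$ is bounded because the three Branin minima are nondegenerate. Corollary 1 gives
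$$\mathbb ER_T=\widetilde O\big(\sqrt T+\min\{\delta^2T,\ D\sqrt T\}\big)$$
without knowledge of $\delta$. Every method confined to $\mathcal M$ has regret at least $\delta^2T$.

## 6 Discussion

Under transverse strong concavity, the level of trust in a simulator can be learned online at a logarithmic cost. This relies on the simulator being accurate over the nearly optimal region. Accuracy at the optimum alone leaves a polynomial trade-off.

The results concern rates. The constants grow with $\rho$ and $L/\mu$, and we make no claim for budgets of a few dozen trials. CASS needs the regularity constants, an ordering of the transverse directions, and freedom to move within the tube. The ordering does not affect the terms $k=0$ and $k=m$. We do not know whether a standard Gaussian process acquisition rule attains (3).

## Appendix A. Method summary

We use concentration on the sphere (Vershynin, 2018, Theorem 5.1.4). There is an absolute constant $C_0\ge1$ such that, if $u$ is uniform on the unit sphere of $\mathbb R^k$ and $F$ is $1$-Lipschitz with mean zero, then
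$$\mathbb P\big(|F(u)|>C_0\sqrt{t/k}\big)\le2e^{-t}\qquad(t>0). \tag{4}$$

Let $s$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$ in $\rho$ variables. Set
$$C_1=\frac{288L^2}{\mu},\quad C_2=2s(C_1+\mu+1)+(2s+1)H,\quad C_3=8C_2,\quad c_0=\frac{\mu}{2C_3}.$$
Let $J$ be the least positive integer with $(1-\mu/L)^J\sqrt{6C_1/\mu}\le1/2$. To *estimate a difference within $\tau$* means to apply (A3) with $n=\lceil\sigma^2\Lambda/\tau^2\rceil$.

The following routines work at a fixed $z$, which we omit from the notation.

- **Slope$(w,u,k,a)$.** Put $h=a/(2C_0L\sqrt\Lambda)$. Estimate $g(w+hu)-g(w-hu)$ within $ha/\sqrt k$, and divide by $2h$.
- **Grad$(w,k,a)$.** Draw a uniformly random orthonormal basis $u_1,\dots,u_k$ of $W_k$. Return $\sum_i\mathrm{Slope}(w,u_i,k,a)\,u_i$.
- **Test$(w,k,a)$.** Draw $q=\lceil128\Lambda\rceil$ independent uniform unit vectors $u_i\in W_k$. Raise an alarm if $|\mathrm{Slope}(w,u_i,k,a)|\ge5a/\sqrt k$ for at least $q/8$ of them. Otherwise pass.

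**Correct$(z,K,\varepsilon)$**, for $\varepsilon\in\{1,1/2,1/4,\dots\}$. Start with $w=0$ and level $k=0$. For each scale $\eta=1,1/2,\dots,\varepsilon$, do the following.

- **(a)** If $k\ge1$, repeat $J$ times: replace $w$ by the projection of $w+\mathrm{Grad}(w,k,\mu\sqrt\eta/2)/L$ onto the unit ball.
- **(b)** If $k<K$, run $\mathrm{Test}(w,K,2L\sqrt\eta)$. On an alarm, set $k\leftarrow\min\{K,\max\{1,2k\}\}$ and return to (a) at the same scale.

Return $(w,k)$. For $K=0$ no query is made.

**Algorithm 1 (CASS).** Set $\mathcal Z_0=\mathcal Z$ and $\kappa_{-1}=0$. For $\ell=0,1,\dots$, put $\varepsilon_\ell=2^{-\ell}$ and run the following phase. Stop as soon as $T$ rounds have been used.

1. Partition $\mathcal Z$ into $\lceil\varepsilon_\ell^{-1/\nu}\rceil^\rho$ congruent cubes. For each cube $Q$ that meets $\mathcal Z_\ell$, choose nodes and weights for $Q\cap\mathcal Z_\ell$ by Lemma 3. List all nodes as $z_1,\dots,z_{n_\ell}$.
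2. Set $K_\ell=\min\big\{m,\max\{\kappa_{\ell-1},\lfloor\varepsilon_\ell\sqrt{T/n_\ell}\rfloor\}\big\}$.
3. Compute $(\hat w_i,k_i)=\mathrm{Correct}(z_i,K_\ell,\varepsilon_\ell)$ for each $i$. Set $\kappa_\ell=\max_ik_i$.
4. For each $i$, estimate $g(z_i,\hat w_i)-g(z_1,\hat w_1)$ within $\varepsilon_\ell$, obtaining $Y_i$. Put $\hat V(z)=\sum_i\lambda_i(z)Y_i$, summing over the nodes in the cube of $z$.
5. Set $\mathcal Z_{\ell+1}=\{z\in\mathcal Z_\ell:\hat V(z)\ge\sup_{\mathcal Z_\ell}\hat V-2C_2\varepsilon_\ell\}$.

By induction, $\kappa_\ell\le K_\ell\le\sqrt T$.

## Appendix B. Regret bound for CASS

Since $w_k^\star$ is an interior maximizer, (A1) gives the following for $w\in W_k\cap\mathbb B$:
$$\frac\mu2\|w-w_k^\star\|^2\le V_k-g(w)\le\min\Big\{\frac L2\|w-w_k^\star\|^2,\ \frac{\|P_k\nabla g(w)\|^2}{2\mu}\Big\}. \tag{5}$$
It also gives $\|P_k\nabla g(w)\|\le L\|w-w_k^\star\|$. By (5) and (A2), every query has regret at most $C$.

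### B.1 Estimating and testing a gradient

**Lemma 1.** *Let $\|w\|\le1$, $k\ge1$, $0<a\le2L$ and $G=\|P_k\nabla g(w)\|$. Each statement below fails with conditional probability at most $C(k+\Lambda)e^{-\Lambda}$.*

1. *$\mathrm{Grad}(w,k,a)$ is within $a$ of $P_k\nabla g(w)$.*
2. *$\mathrm{Test}(w,k,a)$ passes if $G\le a$, and raises an alarm if $G\ge12a$.*

*The routines use $\Theta(\Lambda^2k^2/a^4)$ and $\Theta(\Lambda^3k/a^4)$ rounds, respectively. All their queries lie in $w+W_k$, within $a/(2L)$ of $w$.*

*Proof.* The numbers and locations of the queries follow from the definitions. On the unit ball of $W_k$, consider
$$F(u)=\frac{g(w+hu)-g(w-hu)}{2h}-\langle\nabla g(w),u\rangle .$$
Its gradient is the projection of $\frac12[\nabla g(w+hu)+\nabla g(w-hu)]-\nabla g(w)$, so it is $Lh$-Lipschitz. It is odd, so it has mean zero on the sphere.

By (4), $|F(u)|\le a/(2\sqrt k)$ except with probability $2e^{-\Lambda}$. By (A3), the noise in a slope obeys the same bound with the same failure probability. A union bound therefore puts every slope within $a/\sqrt k$ of $\langle\nabla g(w),u\rangle$. Each vector of a random basis is marginally uniform, so summing the squared errors proves part 1.

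For part 2, write $\sqrt k\,|\langle\nabla g(w),u\rangle|=G\xi$, where $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. The Markov and Paley–Zygmund inequalities give
$$\mathbb P(\xi\ge4)\le1/16,\qquad\mathbb P(\xi\ge1/2)\ge3/16.$$
If $G\le a$, a slope can reach the threshold only when $\xi\ge4$. If $G\ge12a$, it reaches the threshold whenever $\xi\ge1/2$. In either case, Hoeffding's inequality bounds the additional failure probability by $e^{-q/128}\le e^{-\Lambda}$. ∎

Call a run *good* if all its completed gradient estimates, tests and difference estimates meet their guarantees. At most $T$ of each kind are made, in dimension at most $T$. A run is therefore good with probability at least $1-C/T$, and other runs add at most $C$ to the expected regret. All upper bounds below are proved on good runs.

### B.2 Cost of a correction

**Lemma 2.** *Consider a call of $\mathrm{Correct}(z,K,\varepsilon)$ with $K\le T$, possibly interrupted by the horizon. Let $\bar k$ be the largest level it reaches.*

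1. *If it returns $w$, then $w\in W_{\bar k}$ and $V_K-g(w)\le C_1\varepsilon$.*
2. *At scale $\eta$ it makes at most $C\Lambda^4(\bar k^2+K)/\eta^2$ queries, each with $V_K-g\le C\eta$.*
3. *If it is completed, it makes at least $c(\bar k^2+K)/\varepsilon^2$ queries.*
4. *If $V(z)-V_j(z)\le\mu\varepsilon/2$, then $\bar k\le2j$.*

*Proof.* The case $K=0$ is immediate. Otherwise, we show by induction that scale $\eta$ starts with $V_K-g(w)\le2C_1\eta$. At $\eta=1$, the gap is at most $L/2$ by (5).

Assume the claim at scale $\eta$. Levels only increase, so throughout this scale
$$V_K-V_k\le2C_1\eta. \tag{6}$$
Suppose a pass through (a) starts with $V_K-g(w)\le3C_1\eta$, as the first pass does. By (5), $\|w-w_k^\star\|\le\sqrt{6C_1\eta/\mu}$.

The exact gradient step contracts distances in $W_k$ by the factor $1-\mu/L$. The projection is nonexpansive and fixes $w_k^\star$. Each update thus satisfies
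$$\|w^+-w_k^\star\|\le\Big(1-\frac\mu L\Big)\|w-w_k^\star\|+\frac\mu L\cdot\frac{\sqrt\eta}2.$$
All iterates stay within $C\sqrt\eta$ of $w_k^\star$, and after $J$ updates
$$\|w-w_k^\star\|\le\sqrt\eta. \tag{7}$$
This also holds at level $0$. By (5)–(7), the gap is now at most $2C_1\eta+L\eta/2\le3C_1\eta$, so the same argument applies to the next pass.

The scale ends either with $k=K$ or with a passed test. In the first case the gap is at most $L\eta/2$. In the second it is at most $(24L\sqrt\eta)^2/(2\mu)=C_1\eta$. This completes the induction and proves part 1.

By (5) and (6), $\|w_k^\star-w_K^\star\|\le C\sqrt\eta$. Every query is therefore in $W_K$ and within $C\sqrt\eta$ of $w_K^\star$, so its gap is at most $C\eta$. A scale has at most $3+\log_2K$ passes, each using at most $C\Lambda^3(\bar k^2+K)/\eta^2$ rounds. This proves part 2.

The last pass uses at least $c\bar k^2/\varepsilon^2$ rounds in (a). Unless $\bar k=K$, it also uses at least $cK/\varepsilon^2$ rounds in (b). This proves part 3.

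For part 4, suppose $j\le k<K$. Then $V_K-V_k\le\mu\eta/2$, so $\|w_k^\star-w_K^\star\|\le\sqrt\eta$. With (7), this gives $\|P_K\nabla g(w)\|\le2L\sqrt\eta$, and the test passes. Alarms occur only at levels below $j$, so $\bar k\le2j$. ∎

Summing part 2 over the dyadic scales gives two bounds on the total gap within one call:
$$\sum(V_K-g)\le\frac{C\Lambda^4(\bar k^2+K)}{\varepsilon}, \tag{8}$$
$$\sum(V_K-g)\le C\sum_\eta\eta\min\Big\{T,\frac{\Lambda^4K^2}{\eta^2}\Big\}\le C\Lambda^2K\sqrt T. \tag{9}$$

### B.3 Elimination

**Lemma 3.** *Every nonempty $S\subseteq\mathcal Z$ contains at most $s$ nodes $z_i$, with weights $\lambda_i:S\to[-2,2]$, such that $p=\sum_i\lambda_i\,p(z_i)$ on $S$ for every polynomial $p$ of degree at most $\lfloor\nu\rfloor$.*

*If $F$ is within $H\varepsilon$ of such a polynomial on $S$, and $|Y_i+y-F(z_i)|\le\tau$ for all $i$, then on $S$*
$$\Big|\sum_i\lambda_iY_i+y-F\Big|\le2s\tau+(2s+1)H\varepsilon .$$

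*Proof.* Take a basis of the polynomials restricted to $S$. Choose nodes whose evaluation determinant is, in absolute value, at least half its supremum. Cramer's rule gives the weights. They sum to $1$ because constants are reproduced. The inequality follows by adding and subtracting the approximating polynomial. ∎

In a completed phase, Lemma 2 gives, at each node,
$$V_{K_\ell}(z_i)-C_1\varepsilon_\ell\le g(z_i,\hat w_i)\le V_{\kappa_\ell}(z_i)\le V_{K_\ell}(z_i).$$
Apply Lemma 3 and (A2) with $y=g(z_1,\hat w_1)$. For $F=V_{\kappa_\ell}$ and for $F=V_{K_\ell}$, we obtain
$$|\hat V+y-F|\le C_2\varepsilon_\ell\quad\text{on }\mathcal Z_\ell. \tag{10}$$

Fix a maximizer $z^\star$ of $V$, and consider the property
$$z^\star\in\mathcal Z_\ell\quad\text{and}\quad V_{\kappa_{\ell-1}}\ge U^\star-C_3\varepsilon_\ell\ \text{ on }\mathcal Z_\ell. \tag{$\mathrm I_\ell$}$$
It holds for $\ell=0$, because $C_3\ge2H$.

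**Lemma 4.** *Suppose phase $\ell$ is completed, $(\mathrm I_\ell)$ holds, and $V-V_{K_\ell}\le\mu\varepsilon_\ell$ on $\mathcal Z_\ell$. Then $(\mathrm I_{\ell+1})$ holds.*

*Proof.* By the choice of $C_2$, (10) now also holds for $F=V$. Hence $\hat V(z^\star)+y\ge U^\star-C_2\varepsilon_\ell$ and $\sup\hat V+y\le U^\star+C_2\varepsilon_\ell$, so $z^\star$ survives. Every surviving $z$ satisfies
$$V_{\kappa_\ell}(z)\ge\sup\hat V+y-3C_2\varepsilon_\ell\ge U^\star-4C_2\varepsilon_\ell=U^\star-C_3\varepsilon_{\ell+1}.\qquad∎$$

### B.4 Proof of Theorem 1

Fix $\varepsilon>0$. Let $\Gamma$ be the expression in braces in (2), and put $\gamma=\Gamma/T\ge\varepsilon$. Then
$$N(e)(1+d(e))^2\le\Gamma e\qquad(e\ge\gamma). \tag{11}$$
Taking $e=\gamma$ shows that $\Gamma\ge\sqrt T$.

Put $e_\ell=C_3\varepsilon_\ell$ and $j_\ell=d(e_\ell)$. Under $(\mathrm I_\ell)$ we have $\mathcal Z_\ell\subseteq\mathcal Z(e_\ell)\subseteq\mathcal Z(2e_\ell)$. A cube of side $(2e_\ell)^{1/\nu}$ meets boundedly many cubes of phase $\ell$. Thus, for a constant $C_4\ge1$,
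$$n_\ell\le C_4N(2e_\ell)\le C_4N(e_\ell). \tag{12}$$

Call phase $\ell$ *early* if $\varepsilon_\ell\ge C_3C_4\gamma$, and *late* otherwise. There are at most $C\Lambda$ early phases. If there are none, then $\Gamma\ge cT$ and the theorem is trivial.

**Early phases.** Suppose $(\mathrm I_\ell)$ holds in an early phase. By (11) and (12),
$$n_\ell(1+j_\ell)^2\le C_3C_4\Gamma\varepsilon_\ell\le T\varepsilon_\ell^2, \tag{13}$$
so $K_\ell\ge j_\ell$. On $\mathcal Z_\ell$ we also have $V-V_{j_\ell}\le c_0e_\ell=\mu\varepsilon_\ell/2$. By Lemma 2, no level in this phase exceeds $2j_\ell$. By Lemma 4, $(\mathrm I_{\ell+1})$ holds if the phase is completed. The property therefore holds in every early phase and in the first late phase.

At the nodes, $U^\star-V_{K_\ell}\le C_3\varepsilon_\ell$, because $K_\ell\ge\kappa_{\ell-1}$. A query at scale $\eta$ thus has regret at most $C\eta$. Step 4 costs regret at most $C\Lambda/\varepsilon_\ell$ per node. By Lemma 2, the regret of the phase is at most
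$$C\Lambda^4\,\frac{n_\ell\big((1+j_\ell)^2+K_\ell\big)}{\varepsilon_\ell}\le C\Lambda^4\Big(\frac{n_\ell(1+j_\ell)^2}{\varepsilon_\ell}+\frac{n_\ell\kappa_{\ell-1}}{\varepsilon_\ell}+\sqrt{n_\ell T}\Big).$$
Each of the three terms is at most $C\Gamma$:

- The first is bounded by (13).
- The second vanishes for $\ell=0$. Otherwise, $\kappa_{\ell-1}\le2d(2e_\ell)$, and we apply (12) and then (11) at $2e_\ell$.
- For the third, monotonicity of $N$ gives $n_\ell T\le C_4N(\gamma)T\le C_4\Gamma^2$.

The early phases contribute at most $C\Lambda^5\Gamma$ in total.

**Late phases.** Let $\ell_0$ be the first late phase, so $\varepsilon_{\ell_0}\le C\gamma$. By (10), on $\mathcal Z_\ell$,
$$V_{K_{\ell+1}}\ge V_{\kappa_\ell}\ge V_{K_\ell}-2C_2\varepsilon_\ell .$$
The active sets are nested. Starting from $(\mathrm I_{\ell_0})$ and summing these losses gives
$$U^\star-V_{K_\ell}\le(C_3+4C_2)\varepsilon_{\ell_0}\le C\gamma\quad\text{on }\mathcal Z_\ell,\qquad\ell\ge\ell_0.$$
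This part of the regret sums to at most $C\Gamma$.

It remains to sum $V_{K_\ell}-g$. In step 4 it is at most $C_1\varepsilon_\ell\le C\gamma$ per round. In a completed call of Correct, (8) and part 3 of Lemma 2 bound its average per round by $C\Lambda^4\varepsilon_\ell$. These rounds contribute at most $C\Lambda^4\Gamma$.

At most one call is interrupted. By (13), $\kappa_{\ell_0-1}\le2j_{\ell_0-1}\le4\varepsilon_{\ell_0}\sqrt T$. The rule for the cap then gives $K_\ell\le4\varepsilon_{\ell_0}\sqrt T$ in every late phase. By (9), the interrupted call contributes at most $C\Lambda^2\Gamma$.

Hence $\mathbb ER_T\le C\Lambda^5\Gamma$. The algorithm does not depend on $\varepsilon$, so we may take the infimum. ∎

**Proof of Corollary 1.** We have $d(e)\le k$ for $e\ge\Delta_k/c_0$. If $\zeta_k\ge1$, the $k$th bound in (3) is trivial. Otherwise, take $N(e)=\lceil e^{-1/\nu}\rceil^\rho$ and $\varepsilon=\max\{\Delta_k/c_0,\zeta_k\}$. The supremum in (2) is then at most
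$$2^\rho(k+1)^2\zeta_k^{-1-\rho/\nu}=2^\rho T\zeta_k.$$
For constant $N$, take $\varepsilon=\max\{\Delta_k/c_0,(k+1)\sqrt{N_0/T}\}$. ∎

## Appendix C. Lower bounds

### C.1 A reward hidden behind a correction

We divide $\mathcal Z$ into cells and give each cell its own unknown transverse optimum. One cell may carry an extra reward, visible only near that optimum. Checking a cell for this reward then costs as much as solving its transverse problem.

**Lemma 5.** *In the standard setting, let $1\le k\le m$ and $0<\varepsilon\le c$. There are families $\mathcal G_0,\mathcal G_1$ of objectives, all with $\Delta_0\le\varepsilon$ and $\Delta_k=0$, such that $\Delta_{\mathcal M}=0$ on $\mathcal G_0$ and every algorithm satisfies*
$$\sup_{\mathcal G_0}\mathbb ER_T\ge c\,k^2\varepsilon^{-1-\rho/\nu}\qquad\text{or}\qquad\sup_{\mathcal G_1}\mathbb ER_T\ge c\,\varepsilon T.$$

*Proof.* **Construction.** Put $r=\sqrt\varepsilon$ and $n=\lfloor(c_1/\varepsilon)^{1/\nu}\rfloor$, for a small constant $c_1$. Partition $\mathcal Z$ into cubes $Q_0,\dots,Q_M$ of side $1/n$. For small enough $\varepsilon$, we have $M\ge32$ and $M\ge c\varepsilon^{-\rho/\nu}$.

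Fix smooth $[0,1]$-valued functions $\chi,\tilde\chi,\psi$ with these properties:

- $\chi$ is compactly supported in $(0,1)^\rho$ and equals $1$ on $[1/4,3/4]^\rho$.
- $\tilde\chi$ is supported in $[1/4,3/4]^\rho$ and has maximum $1$.
- $\psi$ equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.

Let $\chi_i,\tilde\chi_i$ be the copies rescaled to $Q_i$. For absolute constants $a_0\ge2$ and $\beta\in(0,1/2]$, define
$$\omega(w)=\psi\Big(\frac{\|w\|^2}{a_0^2r^2}\Big)w,\qquad\Theta=\{\theta\in W_k:1-\beta/2\le\|\theta\|^2\le1\}.$$
For $\theta=(\theta_1,\dots,\theta_M)\in\Theta^M$ and $1\le i\le M$, put
$$g_\theta(z,w)=-\tfrac12\|w\|^2+\big(\tfrac12+\tfrac\beta4\big)r^2\chi_0(z)+r\sum_{l=1}^M\chi_l(z)\langle\theta_l,\omega(w)\rangle,$$
$$g_{\theta,i}(z,w)=g_\theta(z,w)+\beta r^2\tilde\chi_i(z)\,\psi\big(64\|w-r\theta_i\|^2/r^2\big).$$
These functions form $\mathcal G_0$ and $\mathcal G_1$, respectively.

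**The assumptions hold.** The Hessians in $w$ differ from $-I$ by $O(1/a_0+\beta)$ in operator norm, uniformly in $r$ and $m$. Fix $a_0$ and $\beta$ so that this difference is at most $1/2$.

For $z\in Q_l$ with $l\ge1$, the point $r\chi_l(z)P_j\theta_l$ is critical within $W_j$. Indeed, $\omega$ is the identity near this point, and the gradient of the added reward there is orthogonal to $W_j$. It is therefore the maximizer. On $Q_0$ the maximizer is $0$. This proves (A1).

For $g_\theta$, the profile $V_j$ equals $(\frac12+\frac\beta4)r^2\chi_0$ on $Q_0$ and $\frac12r^2\chi_l^2\|P_j\theta_l\|^2$ on $Q_l$. For $g_{\theta,i}$, one adds $\beta r^2\tilde\chi_i\,\psi(64\|\theta_i-P_j\theta_i\|^2)$. Thus $0\le V_j\le\varepsilon$ and $V_k=V$.

Derivatives of $V_j$ of order $p$ are $O(\varepsilon n^p)$. On a cube of side $h$, use the Taylor polynomial of degree $\lfloor\nu\rfloor$ if $nh\le1$, and the zero polynomial otherwise. The error is at most $C\varepsilon(nh)^\nu\le Cc_1h^\nu$. This proves (A2) for small $c_1$.

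**Regret in the two families.** Under $g_\theta$, the optimal value $(\frac12+\frac\beta4)r^2$ is attained in $Q_0$ at $w=0$, so $\Delta_{\mathcal M}=0$. By (5), a query in $Q_i$ with $i\ge1$ has regret at least
$$\frac{\beta r^2}4+\frac14\|w-r\chi_i(z)\theta_i\|^2\ge\frac\beta8\|w\|^2. \tag{14}$$
Under $g_{\theta,i}$, the optimal value is at least $(\frac12+\frac{3\beta}4)r^2$. Every query outside $Q_i$ then has regret at least $\beta r^2/2$.

**A little-explored cell.** Draw the $\theta_l$ independently from $\mathcal N(0,I_k/k)$ conditioned on $\Theta$. The conditioning event has positive probability for each $k$, and this probability tends to $1/2$ as $k\to\infty$. It is therefore at least an absolute constant $p_0>0$.

Let $\mathbb P$ and $\mathbb P_i$ be the joint laws of $\theta$ and the run under $g_\theta$ and $g_{\theta,i}$. Let $T_i$ count the queries in $Q_i$, and put
$$F_i=\sum_{t:\,z_t\in Q_i}\|w_t\|^2,\qquad F=\frac{\alpha k^2}{r^2},$$
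where $\alpha\in(0,1]$ is an absolute constant chosen below.

If the expected regret under $\mathbb P$ exceeds $\beta MF/128$, the first alternative of the lemma holds. Otherwise, (14) gives $\sum_i\mathbb EF_i\le MF/16$. Together with $\sum_i\mathbb ET_i\le T$, this yields an index $i\ge1$ with
$$\frac{16\,\mathbb EF_i}{F}+\frac{M\,\mathbb ET_i}{T}\le2.$$
For this $i$, Markov's inequality gives $\mathbb P(A)\ge3/4$, where $A=\{F_i\le F,\ T_i\le T/2\}$.

**The added reward is rarely queried.** Stop the run just before a query would make the running sum defining $F_i$ exceed $F$. The event $A$ is determined by this stopped run. Let $X$ count its rounds with
$$z_t\in Q_i,\qquad\|w_t\|\ge r/2,\qquad\|w_t-r\theta_i\|\le r/4. \tag{15}$$
Since $\|\theta_i\|\ge3/4$, the two objectives agree at all other queries. The chain rule for relative entropy, applied to the stopped laws, gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)\le\tfrac12\beta^2r^4\,\mathbb EX. \tag{16}$$

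Let $\widetilde{\mathbb P}$ be defined like $\mathbb P$, but without conditioning $\theta_i$ on $\Theta$. Then $\mathbb EX\le\widetilde{\mathbb E}X/p_0$.

Under $\widetilde{\mathbb P}$ the observations are affine in $\theta_i$, with Gaussian noise. Condition on the other $\theta_l$, the algorithm's random seed, and the history before a round of the stopped run. Then $\theta_i$ is Gaussian with precision matrix $kI_k+G$, where $G\succeq0$ and $\operatorname{tr}G\le r^2F\le k^2$. By the arithmetic–geometric mean inequality, $\det(kI_k+G)\le(2k)^k$. The conditional density of $\theta_i$ is thus at most $(k/\pi)^{k/2}$.

A ball of radius $1/4$ in $W_k$ has volume at most $(2\pi e/k)^{k/2}4^{-k}$. The third condition in (15) therefore has conditional probability at most $(e/8)^{k/2}$. The first two conditions are determined by the conditioning, and hold in at most $4F/r^2$ rounds. Hence
$$\mathbb EX\le\frac{4\alpha k^2(e/8)^{k/2}}{p_0r^4}\le\frac{C\alpha}{r^4}.$$

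Choose $\alpha$ so that (16) is at most $1/8$. Pinsker's inequality gives $\mathbb P_i(A)\ge1/2$. On $A$, at least $T/2$ queries lie outside $Q_i$. The expected regret under $\mathbb P_i$ is therefore at least $\beta\varepsilon T/8$. ∎

### C.2 Proof of Theorem 2

Let $\bar\varepsilon=\min_j\max\{b_j,\zeta_j\}$. Let $k$ be the least index with $\zeta_k\ge\bar\varepsilon$, which exists because $b_m=0$. Then $b_j\ge\bar\varepsilon$ for $j<k$. Put $\varepsilon=c'\min\{1,\bar\varepsilon\}$, for a small constant $c'$.

If $k\ge1$, the objectives of Lemma 5 satisfy $\Delta_j\le b_j$ for every $j$. Since $\varepsilon\le\zeta_k$, we have $k^2\varepsilon^{-1-\rho/\nu}\ge\varepsilon T/4$. Both alternatives of the lemma give regret at least $c\varepsilon T$.

If $k=0$, we use the classical bump argument with the same cubes. Under $g=-\frac12\|w\|^2$, some $i$ has $\mathbb ET_i\le T/M$. The objective $g+\varepsilon\chi_i$ satisfies (A1)–(A2) and has all biases zero. The relative entropy between the two runs is at most $\varepsilon^2T/(2M)$. This is at most $1/8$, because $\varepsilon\le c'\zeta_0$. By the Markov and Pinsker inequalities, $T_i\le T/2$ with probability at least $1/2$ under $g+\varepsilon\chi_i$. Its expected regret is at least $\varepsilon T/4$.

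The theorem follows from $2\bar\varepsilon\ge\min_j(b_j+\zeta_j)$. ∎

### C.3 Proof of Theorem 3, part 2

Apply Lemma 5 with $k=m$ and $\varepsilon=c'\min\{1,\varepsilon_B\}$. For small $c'$, its first alternative would give regret above $B$ on an objective with $\Delta_{\mathcal M}=0$. The second alternative must therefore hold. ∎

## Appendix D. Adapting to the bias at the optimum

### D.1 Proof of Theorem 3, part 1

We may assume $B\le T$. Call Algorithm 1 with all caps equal to $0$ the *restricted search*. By Corollary 1 with $m=0$, its regret relative to $V_0^\star=\max V_0$ is at most $C\Lambda^5B$. By Lemma 4, it satisfies $(\mathrm I_\ell)$ in every phase, with $V_0$ and $V_0^\star$ in place of $V$ and $U^\star$.

If $\varepsilon_B>1$, the restricted search suffices, since $\Delta_{\mathcal M}\le2H$. Otherwise $m^2\le T$, and we use two stages.

**First stage.** Run Algorithm 1 with all caps equal to $m$, through the last phase with $\varepsilon_\ell\ge\varepsilon_B$. Lemma 4 applies in every phase. By Lemma 2, the regret is at most
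$$C\Lambda^4\sum_{\varepsilon_\ell\ge\varepsilon_B}m^2\varepsilon_\ell^{-1-\rho/\nu}\le C\Lambda^4B.$$
Let $\hat x$ be the design $\Psi(z_1,\hat w_1)$ from the last phase. It satisfies $U^\star-U(\hat x)\le C\varepsilon_B$.

**Second stage.** Start the restricted search. After each phase with $\varepsilon_\ell\ge\varepsilon_B$, estimate $U(\hat x)-V_0(z_1)$ within $\varepsilon_\ell$, where $z_1$ is that phase's first node. If the estimate exceeds $(C_3+1)\varepsilon_\ell$, play $\hat x$ until the end.

A switch implies $U(\hat x)\ge V_0^\star$. Each later round then costs at most $\min\{\Delta_{\mathcal M},C\varepsilon_B\}$.

A comparison that causes no switch implies $\Delta_{\mathcal M}\le C\varepsilon_\ell$. Every round of a phase with $\varepsilon_\ell\ge\varepsilon_B$, including its comparison, therefore costs at most $C\varepsilon_\ell$. Such a phase has at most $C\Lambda\varepsilon_\ell^{-2-\rho/\nu}$ rounds, so these phases cost at most $C\Lambda B$ in total.

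If all comparisons end without a switch, then $\Delta_{\mathcal M}\le C\varepsilon_B$. The remaining regret is at most $C\Lambda^5B+T\Delta_{\mathcal M}$, which has the required form. ∎

### D.2 Proof of Proposition 1

Put $B=\Lambda^3D\sqrt T$. If $B\ge4T$, running $\mathcal A$ satisfies both bounds. Assume otherwise, so that $D\le T$.

Let $x_1,x_2,\dots$ be the queries of $\mathcal A$, and let $\bar x_t$ be the mean of the first $t$. Define
$$S_t=\sum_{i\le t}\|x_i-\bar x_t\|^2,\qquad G_t=\sum_{i\le t}\|x_i-x^\star\|^2=S_t+t\|\bar x_t-x^\star\|^2.$$
These queries have total regret between $\mu G_t/2$ and $LG_t/2$. The quantity $S_t$ is observable and grows by at most $4$ per query.

After query $t$, abandon $\mathcal A$ if $S_t>B$. Otherwise, if $t\ge B$ is a power of two, pause $\mathcal A$ and run $\mathrm{Test}(\bar x_t,D,2L\sqrt{B/t})$. Abandon $\mathcal A$ on an alarm. The algorithm $\mathcal A$ sees only its own observations.

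After abandoning it, run Correct with $k=K=D$ from the start, through all scales, until the horizon. The proof of Lemma 2 then uses only the maximizer $x^\star$. By (9), this costs at most $C\Lambda^2D\sqrt T=CB/\Lambda$.

We claim that $G_t\le CB$ after every query of $\mathcal A$. For $t\le2B$, this follows from $G_t\le4t$. Otherwise, let $t_0\ge t/2$ be the largest power of two below $t$. Its test was passed, so $t_0\|\bar x_{t_0}-x^\star\|^2\le CB$. By Jensen's inequality,
$$t_0\|\bar x_{t_0}-\bar x_t\|^2\le S_t\le B+4.$$
The triangle inequality proves the claim.

The test after query $t$ takes at most $C\Lambda^3Dt^2/B^2$ rounds. By the claim, each has regret at most $CB/t$. Summing over powers of two, all tests cost at most $C\Lambda^3DT/B=C\sqrt T$. The total regret is therefore at most $CB$.

Finally, either reason for abandoning $\mathcal A$ implies $G_t>B$. The final stage thus costs at most $C/\Lambda$ times the regret that $\mathcal A$ has already incurred. The queries of $\mathcal A$ form an initial segment of a stand-alone run, so their expected regret is at most $\mathbb ER_T(\mathcal A)$. This gives the other bound. ∎
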